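# Which Version Space Operations Are Equivalent to the Consistency Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsh, Mishra, and Pitt [HMP04] proved that, for every concept class, version-space collapse, prediction, subset testing, and equivalence testing are tractable exactly when the consistency problem is. Convergence and the comparison of unions were left outside this equivalence. This paper determines all set-theoretic operations on a fixed number of version spaces that can be added to their list. Unless P = NP, they are the operations that depend only on which regions of the Venn diagram are empty and that can detect a collapse. Each has an explicit *width* $t$, and $\Theta(n^t)$ consistency tests are necessary and sufficient to compute it on samples of size $n$. The limit is already reached by halfspaces over the Boolean cube. For them convergence is coNP-complete, and it is NP-hard even to distinguish a version space with one concept from one with at least $|H_m|^{1-\varepsilon}$ concepts, where $H_m$ is the entire class.

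## 1 Introduction

A learner that has seen some labeled examples may keep every concept that agrees with them. Mitchell [Mit82] called this set of concepts the *version space* and represented it by its most general and most specific members. These boundary sets can be exponentially large [Hau88]. Hirsh, Mishra, and Pitt [HMP04] showed that they are often unnecessary. Their main theorem says that four standard operations are polynomial-time equivalent to the *consistency problem*, which asks whether any concept in the class fits a given sample.

Two natural tasks fall outside that theorem. The first concerns unions and differences of version spaces, which are useful in learning [Hir94] but need not themselves be version spaces. Footnote 7 of [HMP04] handles collapse and prediction for unions, and leaves subset and equality testing unresolved.

The second is *convergence*, the question of whether exactly one concept remains. For monotone formulas, Section 7 of [HMP04] identifies convergence with monotone duality testing. Kobayashi, Kurita, and Wasa [KKW26] recently proved a superpolynomial lower bound for that problem under the Exponential Time Hypothesis. It has a quasi-polynomial algorithm [FK96], however, so it is not expected to be NP-hard. For 1-decision lists convergence is easy, because the consistent concepts can be listed with polynomial delay [EIM02].

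Other work has studied what can be learned through consistency tests. Daskalakis and Golowich [DG24] showed that such tests suffice for efficient PAC learning. Attias, Hanneke, and Ramaswami [AHR25] showed that $O(n^{d+1})$ tests recover all labelings of $n$ examples by a class of VC dimension $d$. This allows unions to be compared, but gives a polynomial bound only when $d$ is constant.

This paper replaces the list in [HMP04] by a characterization. We consider every operation on $k$ version spaces whose answer is determined by the number of concepts in each region of their Venn diagram. If only the emptiness of the regions matters, a consistency algorithm computes the operation for every class. If anything more matters, the operation is NP-hard for some class whose consistency problem is easy. We also determine when the reverse reduction exists, and how many consistency tests each operation of the first kind needs, up to a constant factor.

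The algorithm extends the label-flipping argument of [HMP04] and is easy to sketch. A concept lies in $V_0$ but outside $V_1\cup V_2$ exactly when it fits the sample of $V_0$ and mislabels one example from each of the other two samples. We try all $n^2$ pairs of examples, flip both labels, and test consistency. Our lower bound shows that this method, applied to the best formulation of an operation, is always optimal.

The most involved result concerns halfspaces over the Boolean cube, for which consistency is a linear program. A sample whose version space has converged is called a *specifying set*, and the sizes and geometry of these sets have been studied at length [ABS95, Ant26]. We show that recognizing one is coNP-complete, with a nearly maximal gap in the number of consistent concepts. This separates convergence from consistency for a standard class under the weakest possible assumption, P ≠ NP.

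Section 2 gives the definitions. Section 3 presents hardness results for halfspaces and monotone terms. Section 4 proves the characterization and the bounds on the number of tests, and Section 5 applies them to unions and differences. Section 6 classifies the bounded counting operations for halfspaces.

## 2 Definitions and Notation

**Concepts.** Let $X_m=\{0,1\}^m$ and $[k]=\{1,\dots,k\}$. A *concept class* $C$ specifies, for each $m$, a set $C_m$ of subsets of $X_m$. Two representations of the same subset count as one concept. The class $H_m$ of *halfspaces* consists of the sets $\{x\in X_m: w\cdot x\ge\theta\}$ with $w$ and $\theta$ real. A *monotone term* is a conjunction of unnegated variables.

**Version Spaces.** A *sample* $\sigma=(P,N)$ consists of positive examples $P$ and negative examples $N$ from $X_m$. We also treat it as a set of labeled examples. Its version space is
$$V(\sigma)=\{c\in C_m: P\subseteq c,\ N\cap c=\emptyset\}.$$
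A *consistency test* asks whether $V(\sigma)\neq\emptyset$. The version space has *collapsed* if it is empty and *converged* if it has one element. "Efficient" means deterministic time polynomial in $m$ and the number of examples.

For a labeled example $e$, let $\bar e$ be the same example with the opposite label. Then
$$V(\sigma)\cap V(\sigma')=V(\sigma\cup\sigma'),\qquad C_m\setminus V(\sigma)=\bigcup_{e\in\sigma}V(\{\bar e\}).\tag{1}$$

**Operations.** Fix $k$. Let $\sigma_1,\dots,\sigma_k$ be samples of at most $n$ examples each, where $n\ge1$, and put $V_i=V(\sigma_i)$. The *type* of a concept $c$ is $\{i:c\in V_i\}$. For nonempty $K\subseteq[k]$, let $a_K$ be the number of concepts of type $K$. The vector $a=(a_K)$ is the *profile* of the input, and $E=\{K:a_K>0\}$ is its *pattern*.

**Definition 2.1** *An* operation *on $k$ version spaces is a function $\varphi$ from profiles to a finite set of answers. It is* qualitative *if its value depends only on the pattern, in which case we write $\varphi(E)$. A qualitative operation is* sensitive *if $\varphi(\{K\})\ne\varphi(\emptyset)$ for some nonempty $K\subseteq[k]$.*

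Operations are the questions about the sets $V_1,\dots,V_k$ whose answers survive a renaming of the concepts. The same notion underlies monadic generalized quantifiers in logic [Lin66]. Collapse, subset testing, and equivalence testing are qualitative and sensitive. Convergence is not qualitative.

**Width.** For nonempty $I\subseteq[k]$ and $J\subseteq[k]\setminus I$, let $(I,J)$ denote the statement
$$\bigcap_{i\in I}V_i\ \subseteq\ \bigcup_{j\in J}V_j .$$
A type $K$ *refutes* $(I,J)$ if $I\subseteq K$ and $K\cap J=\emptyset$. The statement is false exactly when some type in the pattern refutes it.

Let $D_t(E)$ be the set of statements with $|J|\le t$ that are refuted by some member of $E$. Then $D_t(E\cup E')=D_t(E)\cup D_t(E')$. Also, $K$ is the only type that refutes $(K,[k]\setminus K)$, so $D_{k-1}(E)$ determines $E$.

**Definition 2.2** *The* width *of a qualitative operation $\varphi$ is the least $t\geq 0$ such that $D_t(E)=D_t(E')$ implies $\varphi(E)=\varphi(E')$, for all families $E,E'$ of nonempty subsets of $[k]$.*

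The width is at most $k-1$ and can be computed from the finite table of $\varphi$. The statements with $|J|\le t$ are clauses with at most $t$ positive literals, as in the quasi-Horn theories of Dechter and Pearl [DP92].

## 3 Counting and Union Pathologies

Two familiar classes show what an extension of the theorem of [HMP04] must exclude. Both have efficient consistency algorithms.

- For halfspaces, it is hard to distinguish one consistent concept from very many.
- For monotone terms, comparing unions becomes harder as the number of version spaces grows.

**Convergence: Halfspaces.** An instance of Subset Sum consists of positive integers $b_1,\dots,b_q,T$ in binary. It is *solvable* if some subfamily of the $b_i$ sums to $T$. Deciding this is NP-complete [GJ79]. The following theorem is proved in the appendix.

**Theorem 3.1** *Fix $0<\varepsilon<1$. From an instance of Subset Sum one can construct in polynomial time a sample $\sigma$ over some $X_m$, with $m$ larger than any prescribed constant, such that for the class of halfspaces:*

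*(a) $\sigma$ is consistent, and every inequality $w\cdot x\ge\theta$ consistent with it has only positive weights;*

*(b) if the instance is unsolvable, then $|V(\sigma)|=1$;*

*(c) if the instance is solvable, then $|V(\sigma)|\ge|H_m|^{1-\varepsilon}$.*

For any class with an efficient consistency algorithm, convergence is in coNP. Indeed, a nonempty version space has not converged exactly when some example can be added consistently with either label. Hence convergence for halfspaces is coNP-complete. The exponent in (c) is essentially the largest possible, since $V(\sigma)\subseteq H_m$.

**Long Unions: Monotone Terms.** The Strong Exponential Time Hypothesis (SETH) [IP01] implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses cannot be decided in time $2^{(1-\varepsilon)\nu}\mathrm{poly}(\nu,\mu)$. The next reduction uses the split-and-list method of Williams [Wil05].

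**Theorem 3.2** *For monotone terms, testing $V_0\subseteq V_1\cup\dots\cup V_t$ is coNP-complete when $t$ is part of the input. For fixed $t\ge2$ and $0<\varepsilon<1$, it cannot be done in time $n^{t-\varepsilon}\mathrm{poly}(m)$ unless SETH fails.*

**Proof:** A term in $V_0$ and outside the union certifies a negative answer, so the problem is in coNP.

Given a CNF formula, divide its variables into $t$ blocks of size at most $\lceil\nu/t\rceil$. Use one coordinate $(\kappa,j)$ for each clause $\kappa$ and block $j$, so that $m=\mu t$. All examples will be negative. For each clause $\kappa$, the sample $\sigma_0$ contains the example whose zeros are $(\kappa,1),\dots,(\kappa,t)$. For each assignment $\alpha$ to block $j$, the sample $\sigma_j$ contains the example whose zeros are the coordinates $(\kappa,j)$ such that $\alpha$ makes no literal of $\kappa$ true.

A term lies in $V_0$ exactly when, for every $\kappa$, it uses some coordinate $(\kappa,j)$. It lies outside $V_j$ exactly when one assignment to block $j$ satisfies every $\kappa$ for which it uses $(\kappa,j)$. Thus the inclusion fails if and only if the formula is satisfiable.

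The samples have size at most $n=\max(\mu,2^{\lceil\nu/t\rceil})$. Taking $t=\nu$ gives coNP-hardness. For fixed $t$, the stated running time would decide satisfiability in time $2^{(1-\varepsilon/t)\nu}\mathrm{poly}(\nu,\mu)$. □

## 4 What Consistency Decides

We now prove the main result. We call an operation NP-hard if a single evaluation of it decides an NP-complete problem after a polynomial-time reduction.

**Theorem 4.1** *Let $\varphi$ be an operation on $k$ version spaces.*

*(i) If $\varphi$ is qualitative and sensitive, then for every class $C$, $\varphi$ is efficiently computable for $C$ if and only if the consistency problem for $C$ is.*

*(ii) If $\varphi$ is qualitative but not sensitive, then an efficient consistency algorithm still yields an efficient algorithm for $\varphi$. However, there is a class for which $\varphi$ is constant and consistency is undecidable.*

*(iii) If $\varphi$ is not qualitative, then there is a class with an efficient consistency algorithm for which $\varphi$ is NP-hard.*

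*Consequently, unless P = NP, an operation is equivalent to consistency for every concept class if and only if it is qualitative and sensitive.*

**Proof:** Suppose first that $\varphi$ is qualitative, of width $t$. By (1), the statement $(I,J)$ is false exactly when one can choose $e_j\in\sigma_j$ for each $j\in J$ so that
$$\bigcup_{i\in I}\sigma_i\ \cup\ \{\bar e_j:j\in J\}$$
is consistent. There are at most $3^k$ statements. So $3^kn^t$ consistency tests determine $D_t(E)$, and a fixed table then gives $\varphi(E)$. This proves the reduction to consistency in both (i) and (ii).

**(i)** Choose $K$ with $\varphi(\{K\})\neq\varphi(\emptyset)$. Given a sample $\sigma$, put $\sigma_i=\sigma$ for $i\in K$. For $i\notin K$, use the contradictory sample $(\{x\},\{x\})$, as in [HMP04]. The pattern is $\{K\}$ if $\sigma$ is consistent and $\emptyset$ otherwise. One evaluation of $\varphi$ tells these apart.

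**(ii)** Fix an undecidable set $M$ of integers. Let $C_m=\{X_m\}$ for $m\in M$, and let $C_m=\{\emptyset\}$ otherwise. Every pattern has at most one member, so the answer is always $\varphi(\emptyset)$. A single positive example from $X_m$ is consistent exactly when $m\in M$.

**(iii)** Take two profiles with the same pattern and different answers. Each can be reached from the 0/1 profile of that pattern by repeatedly adding 1 to a positive entry, and the answer must change at some step. We obtain profiles $a,a'$ and a type $K_1$ such that $a_{K_1}\ge1$, the profile $a'$ arises by adding 1 to this entry, and
$$\varphi(a)\ne\varphi(a').\tag{2}$$
Extend $K_1$ to a list $K_1,\dots,K_s$ in which each nonempty type $K$ occurs $a_K$ times.

Fix $h$ with $2^h\ge k+s+2$. For $m=2\ell+h$, read an example as a triple $(\psi,i,\alpha)$. Here $\psi$ is an $\ell$-bit encoding of a CNF formula on at most $\ell$ variables, $0\le i<2^h$, and $\alpha\in\{0,1\}^\ell$. Malformed encodings are read as unsatisfiable. Let $C_m$ consist of the empty concept and, for all $\psi$ and all $r\in[s]$, the concepts
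$$c_{\psi,r}=\{(\psi,0,\vec0),\ (\psi,k+r,\vec0)\}\cup\{(\psi,j,\vec0):j\in[k]\setminus K_r\},$$
$$c'_\psi=c_{\psi,1}\cup\{(\psi,k+s+1,\alpha):\alpha\text{ satisfies }\psi\}.$$
For other $m$, let $C_m=\{\emptyset\}$.

Consistency is easy for this class. A sample without positive examples is consistent. Otherwise any positive example names $\psi$, and we evaluate the $s+1$ corresponding concepts on the sample.

Given $\psi$, let $\sigma_i$ have the positive example $(\psi,0,\vec0)$ and the negative example $(\psi,i,\vec0)$. Then $c_{\psi,r}$ has type $K_r$, the concept $c'_\psi$ has type $K_1$, and every other concept has empty type. The concepts $c_{\psi,r}$ are distinct. The concept $c'_\psi$ equals $c_{\psi,1}$ if $\psi$ is unsatisfiable, and is a further concept otherwise. The profile is therefore $a$ in the first case and $a'$ in the second. By (2), $\varphi$ decides satisfiability. □

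The assumption in the last sentence of the theorem is necessary. If P = NP, then the operation $\min(|V_1|,2)$, which is not qualitative, is equivalent to consistency for every class.

We next show that the reduction above is optimal. A *black-box algorithm* for $\varphi$ receives the samples and learns about the class only through consistency tests. It may be adaptive and randomized, and it may use examples outside its input. For every class and input it must be correct with probability at least $2/3$.

**Theorem 4.2** *Let $\varphi$ be an operation on $k$ version spaces.*

*(i) If $\varphi$ is qualitative of width $t$, then $3^kn^t$ nonadaptive tests compute it deterministically. If $t\geq1$ and $2^m\ge kn$, every black-box algorithm needs at least $n^t/3$ tests in the worst case.*

*(ii) If $\varphi$ is not qualitative, every black-box algorithm needs at least $2^m/3-O(1)$ tests in the worst case, even for $n=1$.*

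*Both lower bounds remain valid if a successful test also returns an arbitrary consistent concept.*

**Proof:** The upper bound was proved above. For each lower bound we give fixed samples, a class $B$, and a random concept $h$ such that adding $h$ to $B$ always changes the answer. Call a test *revealing* if it is consistent with $h$ but with no member of $B$.

Suppose that each fixed test is revealing with probability at most $p$. Fix the coins of an algorithm that makes at most $q$ tests. Its runs on $B$ and $B\cup\{h\}$ coincide unless a test in the run on $B$ is revealing. This has probability at most $qp$, so correctness requires $qp\ge1/3$. If tests return concepts, let them return the first consistent member of $B$ whenever there is one. The same argument then applies.

**(i)** By the minimality of $t$, there are patterns $E,E'$ with $D_{t-1}(E)=D_{t-1}(E')$ and $\varphi(E)\ne\varphi(E')$. We may assume that $\varphi(E)\neq\varphi(E\cup E')$. Add the members of $E'$ to $E$ one at a time. This never changes $D_{t-1}$, but at some step it changes $\varphi$. So there are a pattern $F$ and a nonempty type $K$ with
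$$D_{t-1}(F\cup\{K\})=D_{t-1}(F),\qquad \varphi(F\cup\{K\})\ne\varphi(F).\tag{3}$$

Take disjoint sets $N_1,\dots,N_k$ of $n$ examples each, and put $\sigma_i=(\emptyset,N_i)$. For each $K'\in F$, put into $B$ every set formed by choosing one example from each $N_j$ with $j\notin K'$. Such a set has type $K'$, so the pattern for $B$ is $F$. Let $h=\{z_j:j\notin K\}$, where the $z_j\in N_j$ are independent and uniform. The pattern for $B\cup\{h\}$ is $F\cup\{K\}$.

We claim that a test $(P,N)$ with $|P|<t$ is never revealing. Suppose it is consistent with $h$, and let $J=\{j\notin K:z_j\in P\}$. Then $|J|<t$ and $K$ refutes $(K,J)$. By (3), some $K'\in F$ also refutes it, so $K\subseteq K'$ and $K'\cap J=\emptyset$. The concept $c=\{z_j:j\notin K'\}$ belongs to $B$ and satisfies $P\subseteq c\subseteq h$. It is therefore consistent with the test, which proves the claim.

A test with $|P|\ge t$ satisfies $P\subseteq h$ with probability at most $n^{-t}$. We may thus take $p=n^{-t}$.

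**(ii)** Take $a,a'$ and $K_1,\dots,K_s$ as in the proof of Theorem 4.1(iii). Choose distinct examples $x_1,\dots,x_{k+s}$ and put $\sigma_i=(\emptyset,\{x_i\})$. Let $B$ consist of the concepts
$$c_r=\{x_{k+r}\}\cup\{x_j:j\in[k]\setminus K_r\},\qquad r\in[s].$$
Let $h=c_1\cup\{z\}$, with $z$ uniform among the remaining examples. Adding $h$ changes the profile from $a$ to $a'$. A revealing test must have $P\setminus c_1=\{z\}$, so we may take $p=1/(2^m-k-s)$. □

## 5 New Tractable Operations

**Set Expressions.** A *set expression* is built from $V_1,\dots,V_k$ by union, intersection, and difference. Prediction with an expression $Q$ is defined as for a version space. On an example $x$, the answer is "∅" if $Q$ is empty, the common label of $x$ if all members of $Q$ agree, and "?" otherwise.

**Corollary 5.1** *Fix set expressions $Q$ and $Q'$ such that $Q\subseteq Q'$ is not true of all sets $V_1,\dots,V_k$. For every concept class, the following are equivalent:*

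*(i) The consistency problem is efficiently solvable.*

*(ii) Whether $Q=\emptyset$ is efficiently decidable.*

*(iii) Prediction with $Q$ is efficient.*

*(iv) Whether $Q\subseteq Q'$ is efficiently decidable.*

*(v) Whether $Q=Q'$ is efficiently decidable.*

**Proof:** Membership in a set expression depends only on the type of a concept, and concepts of empty type belong to no expression. So the tests in (ii), (iv), and (v) are qualitative. By assumption, some type $K$ belongs to $Q$ and not to $Q'$. All three tests are true on the pattern $\emptyset$ and false on $\{K\}$. They are therefore sensitive, and Theorem 4.1(i) applies.

Prediction decides whether $Q$ is empty, so (iii) implies (ii). Finally, the prediction on $x$ is determined by whether $Q\cap V((\{x\},\emptyset))$ and $Q\cap V((\emptyset,\{x\}))$ are empty. These are qualitative operations on $k+1$ version spaces, so (i) implies (iii). □

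The case $Q=V_1$, $Q'=V_2$ is Theorem 4.1 of [HMP04].

**Comparing Unions.** For $s,t\ge1$, consider the test
$$V_1\cup\dots\cup V_s\ \subseteq\ V_{s+1}\cup\dots\cup V_{s+t}.$$
It is a conjunction of $s$ statements with $|J|=t$, so $sn^t$ consistency tests decide it. This is polynomial even if $s$ grows with the input.

Its width is exactly $t$. To see this, take $F=\{\{1,s+j\}:j\in[t]\}$ and $K=\{1\}$. The test is true on $F$ and false on $F\cup\{K\}$. The type $K$ refutes only statements of the form $(\{1\},J)$. If $|J|<t$, then $J$ omits some $s+j$, and the type $\{1,s+j\}$ refutes the same statement. Hence (3) holds.

The same patterns show that equality of the two unions has width $t$ when $s\le t$. So $\Theta(n^t)$ tests are necessary and sufficient for both questions left in footnote 7 of [HMP04]. Taking $s=t=1$ shows that the linear number of tests used in that paper for subset and equivalence testing is optimal.

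## 6 Beyond Emptiness: Halfspaces

The class in Theorem 4.1(iii) is built to suit the operation. For operations that count only up to a constant, we now show that halfspaces admit no tractable cases beyond the qualitative ones.

Call $\varphi$ *bounded* if, for some $r\ge1$, its value depends only on the numbers $\min(a_K,r)$. Examples are convergence, "at most ten concepts remain", and "$V_1$ and $V_2$ differ in exactly one concept".

**Theorem 6.1** *Let $\varphi$ be a bounded operation. For the class of halfspaces, either $\varphi$ agrees on all inputs with a qualitative operation and is efficiently computable, or $\varphi$ is NP-hard.*

**Proof:** Let $\varphi^*(E)$ be the value of $\varphi$ on the profile that equals $r$ on $E$ and 0 elsewhere. If $\varphi$ and $\varphi^*$ agree on all halfspace inputs, then Theorem 4.1 and linear programming compute $\varphi$ efficiently. Otherwise, fix samples $\sigma_1,\dots,\sigma_k$ over some $X_d$ whose profile $a$ and pattern $E$ satisfy $\varphi(a)\ne\varphi^*(E)$. Note that $d$ is a constant.

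Given an instance of Subset Sum, let $\sigma$ be the sample of Theorem 3.1, with $\varepsilon=1/2$ and $m$ so large that $|H_m|^{1/2}\ge r$. We use examples $(b,u,x)\in\{0,1\}\times X_m\times X_d$. For every $x\in X_d$, let $\sigma_0$ contain

- the example $(0,u,x)$ with the label of $u$, for each labeled example $u$ in $\sigma$;
- the positive example $(1,u,x)$, for each unit vector $u$.

Let $\sigma'_i$ consist of $\sigma_0$ and the examples $(1,\vec0,x)$ for $x$ in $\sigma_i$, with their labels from $\sigma_i$. A halfspace $c$ outside $V(\sigma_0)$ has empty type for the new samples. If $c\in V(\sigma_0)$, its type equals that of the halfspace $g_c=\{x:(1,\vec0,x)\in c\}$ for the old samples.

For $f\in V(\sigma)$ and $g\in H_d$, define
$$c_{f,g}=\{(0,u,x):u\in f\}\ \cup\ \{(1,u,x):u\neq\vec0\text{ or }x\in g\}.$$
Represent $f$ by $w\cdot u\ge\theta$ with no point of $X_m$ on the hyperplane, and represent $g$ by $w'\cdot x\ge\theta'$. All entries of $w$ are positive by Theorem 3.1(a). So for small $\eta>0$ the inequality
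$$(\theta-\eta\theta')\,b+w\cdot u+\eta\,w'\cdot x\ \ge\ \theta$$
defines $c_{f,g}$. Thus the $c_{f,g}$ are distinct members of $V(\sigma_0)$. It follows that the new pattern is $E$, and that each type $K\in E$ has at least $a_K|V(\sigma)|$ concepts. If the instance is solvable, the answer is therefore $\varphi^*(E)$.

Suppose the instance is unsolvable, so that $V(\sigma)=\{f\}$, and let $c\in V(\sigma_0)$. For each $x$, the halfspace $\{u:(0,u,x)\in c\}$ is consistent with $\sigma$ and so equals $f$. By Theorem 3.1(a), the weights of $c$ on $u$ are positive. The second group of examples in $\sigma_0$ then forces $c$ to contain every $(1,u,x)$ with $u\neq\vec0$. Hence $c=c_{f,g_c}$. The new profile is exactly $a$, and the answer is $\varphi(a)\neq\varphi^*(E)$. □

## 7 Final Remarks

A consistency algorithm reveals which regions of a Venn diagram of version spaces are empty. Unless P = NP, no other information about the sizes of those regions can be obtained efficiently for every class. The width of an operation gives its cost in consistency tests, and halfspaces show that the obstacle to counting arises in a standard class.

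Theorem 6.1 leaves open the classification of unbounded operations for halfspaces. It would also be useful to classify operations that involve the generality order on concepts, such as questions about boundary sets, since these are not determined by the profile.

## A Proof of Theorem 3.1

The sample will force certain differences of weights to be nearly proportional to the numbers in the Subset Sum instance. If the instance is unsolvable, this fixes the label of every example. If it is solvable, a solution gives a large subcube on which the concept may be any halfspace with positive weights.

Three ingredients have earlier sources. Specifying a positive threshold function by its extremal points comes from [ABS95]. Forcing weights to grow through chains of inequalities is familiar from lower bounds on weights such as [Hås94]. Giving pairs of variables their own digit positions is standard in reductions to Subset Sum. We also use the theorem of Zuev [Zue89] that
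$$\log_2|H_m|=(1+o(1))\,m^2.\tag{4}$$

For a vector $\delta$ and a set $Z$ of indices, write $\delta(Z)=\sum_{j\in Z}\delta_j$. A *comparison* $Z\prec Z'$ is a pair of index sets with $|Z\cup Z'|\le4$. A vector $\delta$ *satisfies* it if $\delta(Z)<\delta(Z')$.

**Lemma A.1** *Given positive integers $(\alpha_j)_{j\in A}$ in binary, one can compute in polynomial time an index set $R\supseteq A$, positive integers $(\delta_j)_{j\in R}$ and $\lambda$, and a list of comparisons such that:*

*(a) $\delta$ satisfies all the comparisons, and $\delta_j=\lambda\alpha_j$ for $j\in A$.*

*(b) If a real vector $\delta'$ satisfies all the comparisons, then its entries are positive, and $\alpha(Y)<\alpha(Y')$ implies $\delta'(Y)<\delta'(Y')$ for all $Y,Y'\subseteq A$.*

**Proof:** Construct a sequence $a_1=1,a_2,\dots,a_\ell$ in which each later term has the form $a_j=a(\pi_j)$, for a set $\pi_j$ of one or two earlier positions, and in which the given numbers occur at distinct positions. Polynomial length suffices. Copying a term and adding the two copies produces the powers of two. Each given number is then assembled from its binary digits and copied to a new position. Identify $A$ with these new positions.

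Let $R$ consist of $1,\dots,\ell$ and new indices $o_0,\dots,o_{2\ell}$. Use the comparisons

- $\emptyset\prec\{j\}$ for every $j\in R$;
- $\{o_0\}\prec\{o_1\}$ and $\{o_{2\ell}\}\prec\{1\}$;
- $\{o_{i-2},o_{i-1}\}\prec\{o_i\}$ for $2\le i\le2\ell$;
- $\{j\}\prec\pi_j\cup\{o_0\}$ and $\pi_j\prec\{j,o_0\}$ for $2\le j\le\ell$.

The values $\delta_{o_i}=2^i$, $\lambda=2^{2\ell+1}$, and $\delta_j=\lambda a_j$ establish (a).

For (b), the first group gives positivity. Put $\eta=\delta'_{o_0}$ and $\lambda'=\delta'_1$. The numbers $\delta'_{o_i}$ are increasing, so $\delta'_{o_i}>2\delta'_{o_{i-2}}$. Hence $\lambda'>2^\ell\eta$.

For $j\le\ell$, let $\mathrm{err}_j=|\delta'_j-\lambda'a_j|$. Then $\mathrm{err}_1=0$, and the last group of comparisons gives $\mathrm{err}_j\le\eta+\sum_{i\in\pi_j}\mathrm{err}_i$. By induction, $\mathrm{err}_j\le(2^{j-1}-1)\eta$, so $\sum_j\mathrm{err}_j<2^\ell\eta<\lambda'$. If $\alpha(Y)<\alpha(Y')$, these integers differ by at least 1. Cancelling the indices common to $Y$ and $Y'$, we get
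$$\delta'(Y')-\delta'(Y)\ \ge\ \lambda'-\sum_j\mathrm{err}_j\ >\ 0.\qquad\square$$

**The Blocks.** Given $b_1,\dots,b_q,T$, let $A$ have one *item* index of value $3b_i$ for each $i$. Add two indices $\mathrm{lo}$ and $\mathrm{hi}$ with $\alpha_{\mathrm{lo}}=3T-1$ and $\alpha_{\mathrm{hi}}=3T+1$. Apply Lemma A.1, and renumber $R$ as $\{1,\dots,L\}$.

A *block* consists of a set $A_r\subseteq R$ and two families $\mathcal P_r,\mathcal N_r$ of subsets of $A_r$. Blocks $1,\dots,s-1$ correspond to the comparisons. For $Z\prec Z'$, put
$$A_r=Z\cup Z',\qquad \beta_r=\delta(Z'),\qquad \mathcal P_r=\{Y\subseteq A_r:\delta(Y)\ge\beta_r\},$$
and let $\mathcal N_r$ contain the other subsets of $A_r$. In particular, $Z\in\mathcal N_r$ and $Z'\in\mathcal P_r$. The last block is
$$A_s=A,\qquad\mathcal P_s=\{\{\mathrm{hi}\}\},\qquad\mathcal N_s=\{\{\mathrm{lo}\}\}.$$

**The Variables.** There are *selectors* $y_0,\dots,y_s$, a pair $(u_j,v_j)$ for each $j\in R$, and *padding variables* $\xi_1,\dots,\xi_p$, where $p\ge1$ is chosen below. Thus $m=m_0+p$ with $m_0=s+1+2L$. Write an example as $(y,z)$, where $z$ contains the pairs and the padding. Let $e_r$ be the selector vector in which only $y_r$ is 1.

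Fix a block $r$, and compare the numbers $u_j+v_j$ with the indicator vector of $A_r$. If they agree for every $j$, call $z$ *tied*. A tied vector is determined by $Y=\{j:u_j=1\}\subseteq A_r$ and its padding $\xi$, and we denote it by $z_r(Y,\xi)$. Otherwise, let $j$ be the first index of disagreement. Call $z$ *high at $j$* if $u_j+v_j$ is too large, and *low at $j$* if it is too small. The latter requires $j\in A_r$.

The following table defines a vector $z^+_{r,j}$ that is high at $j$, for each $j\in R$, and a vector $z^-_{r,j}$ that is low at $j$, for each $j\in A_r$.

| | pairs $i<j$ in $A_r$ | pairs $i<j$ outside $A_r$ | pair $j$ | later pairs and padding |
|---|---|---|---|---|
| $z^+_{r,j}$ | $(0,1)$ | $(0,0)$ | $(1,1)$ if $j\in A_r$, otherwise $(0,1)$ | all 0 |
| $z^-_{r,j}$ | $(1,0)$ | $(0,0)$ | $(0,0)$ | all 1 |

**The Sample.** The sample $\sigma$ has four groups of examples. Its size is polynomial in $m$.

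1. The example $(\vec0,\vec1)$ is negative. The examples $(e_r,\vec1)$ and $(e_r+e_{r'},\vec0)$ are positive, for all distinct $r,r'\in\{0,\dots,s\}$.
2. The example $(e_0,\vec0)$ is negative, and $(e_0,z)$ is positive for every unit vector $z$.
3. For $r\ge1$, every $(e_r,z^+_{r,j})$ is positive and every $(e_r,z^-_{r,j})$ is negative.
4. For $r\ge1$, the example $(e_r,z_r(Y,\vec0))$ is positive for $Y\in\mathcal P_r$, and $(e_r,z_r(Y,\vec1))$ is negative for $Y\in\mathcal N_r$.

**Lemma A.2** *Let $\gamma\in\mathbb R^p$ have positive entries with sum less than 1, and let $\rho\in[0,1]$. There is a halfspace consistent with $\sigma$ that contains $(e_s,z_s(Y,\xi))$ exactly when $\delta(Y)+\gamma\cdot\xi\ge3T\lambda+\rho$.*

**Proof:** Put $\beta_s=3T\lambda+\rho$. Since $\beta_s\le\delta_{\mathrm{hi}}$, we have $0<\beta_r\le\delta(R)$ for every $r\geq1$. Let $\Delta=\delta(R)+1$ and $U_j=3^{L-j}\Delta$. Give $v_j$ the weight $U_j$, give $u_j$ the weight $U_j+\delta_j$, and give $\xi_i$ the weight $\gamma_i$. Let $\omega(z)$ be the resulting weight of $z$, and let $W=\omega(\vec1)$.

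Put $\theta_0=\min_i\gamma_i$, and put $\theta_r=U(A_r)+\beta_r$ for $r\ge1$. All these numbers lie in $(0,W]$. Give $y_r$ the weight $2W-\theta_r$, and use the threshold $2W$. Then $(e_r,z)$ is positive exactly when $\omega(z)\ge\theta_r$.

Group 1 is labeled correctly because $\theta_r\le W<2W$ and each selector has weight at least $W$. Group 2 is labeled correctly because $\theta_0$ is the least weight of a variable in $z$.

For $r\ge1$,
$$\omega(z)-\theta_r=\sum_jU_j\bigl(u_j+v_j-\mathbf 1_{A_r}(j)\bigr)+\Bigl(\sum_j\delta_ju_j+\gamma\cdot\xi-\beta_r\Bigr).$$
The second term has absolute value less than $\Delta$. If $z$ is high at $j$, the first term is at least $U_j-2\sum_{i>j}U_i=\Delta$. If $z$ is low at $j$, it is at most $-\Delta$. So group 3 is labeled correctly.

For $z=z_r(Y,\xi)$, the whole expression equals $\delta(Y)+\gamma\cdot\xi-\beta_r$. This gives the stated rule for block $s$, and it remains to check group 4. For $r<s$, the labels are correct because $\delta(Y)$ and $\beta_r$ are integers and $\gamma\cdot\vec1<1$. For $r=s$, they are correct because
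$$\delta_{\mathrm{lo}}+\gamma\cdot\vec1<3T\lambda\le\beta_s\le\delta_{\mathrm{hi}}.\qquad\square$$

**Lemma A.3** *Every inequality consistent with $\sigma$ has positive weights. If the instance is unsolvable, all such inequalities define the same concept.*

**Proof:** Let $(w,\theta)$ be consistent with $\sigma$. Group 2 shows that each variable in $z$ has positive weight. Comparing $(\vec0,\vec1)$ with $(e_r,\vec1)$ shows the same for each selector.

Put $\delta'_j=w(u_j)-w(v_j)$, and let $w_\xi$ be the vector of padding weights. The weight of $(e_r,z_r(Y,\xi))$ is
$$w(y_r)+\sum_{j\in A_r}w(v_j)+\delta'(Y)+w_\xi\cdot\xi.\tag{5}$$
For the block of a comparison $Z\prec Z'$, group 4 therefore gives $\delta'(Z)+w_\xi\cdot\vec1<\delta'(Z')$. Thus $\delta'$ satisfies every comparison, and Lemma A.1(b) applies. In particular,
$$w(u_j)>w(v_j)>0\quad\text{for all }j.\tag{6}$$

Now suppose the instance is unsolvable. We determine the label of every example, independently of $(w,\theta)$.

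*Examples with no selector, several selectors, or only $y_0$.* By positivity and group 1, an example with no selector is negative, and one with at least two is positive. By positivity and group 2, $(e_0,z)$ is positive exactly when $z\ne\vec0$.

*Untied examples $(e_r,z)$ with $r\ge1$.* By (6), $z^+_{r,j}$ is the lightest vector that is high at $j$, and $z^-_{r,j}$ is the heaviest vector that is low at $j$. By group 3, all high vectors are positive and all low vectors are negative.

*Tied examples with $Y\in\mathcal P_r\cup\mathcal N_r$.* The padding weights are positive. So group 4 makes $(e_r,z_r(Y,\xi))$ positive for all $\xi$ when $Y\in\mathcal P_r$, and negative for all $\xi$ when $Y\in\mathcal N_r$. This covers every tied example with $r<s$.

*The remaining tied examples.* Here $r=s$, and $Y\subseteq A$ is neither $\{\mathrm{lo}\}$ nor $\{\mathrm{hi}\}$. If $Y$ contains $\mathrm{lo}$ or $\mathrm{hi}$, it contains a second index, and so $\alpha(Y)\ge3T+2$. Otherwise $\alpha(Y)$ is a multiple of 3, and it differs from $3T$ because the instance is unsolvable. Hence either $\alpha(Y)>\alpha_{\mathrm{hi}}$ or $\alpha(Y)<\alpha_{\mathrm{lo}}$.

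In the first case, Lemma A.1(b) and (5) show that the example is heavier than the positive example $(e_s,z_s(\{\mathrm{hi}\},\vec0))$, so it is positive. In the second case, it is lighter than the negative example $(e_s,z_s(\{\mathrm{lo}\},\vec1))$, so it is negative. □

**Proof of Theorem 3.1:** Lemmas A.2 and A.3 give (a) and (b).

For (c), let $Y$ be the set of items in a solution, so that $\delta(Y)=3T\lambda$. On the subcube $\{(e_s,z_s(Y,\xi)):\xi\in X_p\}$, the concept of Lemma A.2 is given by $\gamma\cdot\xi\ge\rho$. Every halfspace over $X_p$ with positive weights has this form. Indeed, scale its inequality until the weights sum to less than 1, and then replace the threshold by the nearest point of $[0,1]$. Neither step changes the concept.

Every member of $H_p$ has a representation with no zero weight, obtained by lowering the threshold slightly and then perturbing the weights. Complementing the variables of negative weight makes all weights positive. So at least $|H_p|/2^p$ members of $H_p$ have positive weights, and
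$$\log_2|V(\sigma)|\ \ge\ \log_2|H_p|-p.$$

Take $p=\lceil4m_0/\varepsilon\rceil+p_0$, where $p_0$ is a constant. The construction then runs in polynomial time. Moreover $p\ge(1-\varepsilon/4)m$, so $p^2\ge(1-\varepsilon/2)m^2$. By (4), if $p_0$ is large enough in terms of $\varepsilon$, then
$$\log_2|H_p|-p\ \ge\ (1-\varepsilon)\log_2|H_m|.$$
This proves (c). Increasing $p_0$ also makes $m$ exceed any prescribed constant. □
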